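\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal A}
\newcommand{\hA}{\widehat{\mathcal A}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\avg}{\operatorname{avg}_n}

\title{Synthetic Survival Control with Small Donors:\\ $2r-1$ Patients Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic Survival Control estimates the counterfactual survival curve of a treated unit from $N$ donors whose curves follow a rank-$r$ factor model. Its guarantee requires each donor to have more patients than there are donors. We determine exactly how few patients suffice when every donor has its own unknown censoring law. With $K_0$ pre-period and $K_1$ post-period patients per donor, the counterfactual curve is identified if and only if $K_0\ge 2r-3$ and $K_0+K_1\ge 2r-1$. Under a shared censoring law, three patients suffice at every rank. For $r\ge3$, with $K$ patients per donor in each period and $M$ pre-period patients in the treated unit, the minimax sup-norm risk has three regimes. It is of order $1$ for $K\le 2r-4$, of order $N^{-1/4}+M^{-1/2}$ for $K=2r-3$, and of order $(NK)^{-1/2}+M^{-1/2}$ for $K\ge 2r-2$. Our estimator never estimates an individual donor's curve. It uses moment conditions from which both the latent factors and the censoring laws cancel. The construction also applies, without approximation, to the Cox, Aalen and proportional odds panels, where three patients per donor give the parametric rate.
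\end{abstract}

\section{Introduction}

Time-to-event data are often collected in many small groups. A registry for a rare cancer pools hospitals that each see a few cases, and a reliability study pools sites that each run a few machines. The groups differ in unrecorded ways that affect both the outcome and the adoption of a new treatment. They also differ in follow-up, since a hospital that sees sicker patients may lose track of them at a different rate.

\citet{HS} introduced a panel framework for such data, motivated by second-line therapies for T-cell lymphoma. Survival curves under control follow a low-rank factor model. Their estimator, Synthetic Survival Control (SSC), computes a Kaplan--Meier curve for each unit and period and then combines the donors' curves by principal component regression. They ask whether synthetic control can work when survival data are sparse. Their theorem, however, requires at least order $N\log N$ patients in every unit and period, so that each curve is accurate on its own.

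Small donors raise two difficulties. First, the donors' curves are noisy regressors, a problem that sample splitting usually repairs. Second, under censoring a Kaplan--Meier curve is biased, and no unbiased replacement exists at any fixed sample size (Appendix~\ref{app:hard}). If censoring laws vary with the latent factors, pooling more donors removes neither this bias nor our ignorance of those laws. Each new donor brings a few observations and one more unknown distribution function. This leads to our question: \emph{How many patients must a donor have before a large pool of donors reveals the counterfactual survival curve, and how quickly can the curve then be learned?}

\subsection{Contributions}

We answer the question in the factor model of \citet{HS}. At rank $r$, a donor needs $2r-1$ patients, of whom at least $2r-3$ are observed in the pre-period (Theorem~\ref{thm:id}). The dependence on $r$ is due entirely to unit-specific censoring (Proposition~\ref{prop:common}). We give an estimator based on linear programs, with a finite sample guarantee conditional on the latent factors and censoring laws (Theorem~\ref{thm:upper}). Matching lower bounds give the minimax rate at every donor size (Theorem~\ref{thm:minimax}). Above a single critical size, the donors affect the rate only through their total number of patients. Theorem~\ref{thm:link} carries the positive results over to factor models for hazards and odds.

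The main technical step is a stability inequality (Lemma~\ref{lem:stable}). We use $r$ patients to form a residual whose mean is zero under every censoring law. We then show that $r-1$ further patients supply an instrument for any linear function of the latent factor, up to a multiplier that is positive apart from a small average error. This suffices to invert the moment equations with a bounded constant.

\subsection{Organization}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:frame} presents the framework, the identification results, the estimator and its guarantees. Section~\ref{sec:link} treats the Cox, Aalen and proportional odds panels. Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Related Works}\label{sec:related}

\textbf{Synthetic Control and Short Panels.}
Synthetic control \citep{ADH} and its factor-model extensions \citep{ASS,AAS,DHZ} rely on many measurements per unit. For survival outcomes, \citet{Curth} describe biases that arise when censored times are combined. \citet{HS} combine curves instead. With $K$ patients per unit and period, their bound requires $K\gtrsim N\log N$ and is never of smaller order than $K^{-1/4}$. Without censoring, short panels can be handled by using some measurements as instruments for others \citep{ALS,IKM}. We borrow this idea, and the word ``bridge'' from \citet{IKM}. A count of $2d+1$ measurements for $d$ factors is also familiar from factor analysis \citep{AR}, where each measurement supplies one number. Here each patient supplies a whole curve, and the count appears only because of censoring.

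\textbf{Duration Models with Fixed Effects.}
Stratified partial likelihood and related methods remove a scalar fixed effect from a few censored spells \citep{RT,HL,KT,Lee}. Our fixed effect is a vector that multiplies unknown functions of time. Our moment conditions follow the functional differencing principle of \citet{Bon}. The closest construction we know is that of \citet{DDM}, who expand a vanishing determinant to eliminate a scalar effect in a parametric binary choice model. Our one-patient residual is the Wilcoxon score of \citet{PP}, viewed as a linear operator. The weighted norm in our stability proof adapts the device of \citet{Bie}.

\textbf{Mixtures with Grouped Samples.}
A mixture of $m$ arbitrary distributions is identified from groups of $2m-1$ draws, and this is sharp \citep{RSS,VS}. Our lower bounds use the same kind of moment matching along a line of distributions. Their positive results do not apply here, because our donors may be of infinitely many types and their observation laws need not have finite rank. Our critical exponent $1/4$ comes from a first-order cancellation, as in the mixture lower bound of \citet{Chen}.

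\section{Causal Framework: Survival Panels with Small Donors}\label{sec:frame}

\subsection{Setup}

There are donors $n\in[N]$, one treated unit $\star$, and periods $p\in\{0,1\}$. Donors are under control in both periods, and the treated unit only in period $0$. We scale the horizon to $[0,1]$ and write $S_{p,n}$ for the potential survival function under control. As in \citet{HS}, we assume consistency and no interference, and we condition on the latent factors and the treatment assignment.

\paragraph{Data.}
A patient with event time $\tau$ and censoring time $U$ yields the record
\[
O=(T,\Delta),\qquad T=\min\{\tau,U,1\},\qquad \Delta=\one\{\tau\le \min(U,1)\}.
\]
Each donor has $K_p\ge1$ patients in period $p$. The treated unit has $M\ge1$ patients in period $0$. Let $y_{p,n}(t)=\Pr(T\ge t)$ be the at-risk probability in unit $n$ and period $p$, and let $\avg$ denote the average over donors.

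\begin{assumption}[Non-informative Censoring]\label{a:cens}
All event and censoring times are mutually independent, and patients in the same unit and period are identically distributed. Every $S_{p,n}$ has a hazard bounded by $L$ on $[0,1]$. In every observed unit and period, $y_{p,n}(1)\ge\delta>0$.
\end{assumption}

The censoring laws are otherwise arbitrary. They may have atoms and may depend on the latent factors in any way.

\begin{assumption}[Survival Factor Model]\label{a:factor}
For all units, including $\star$, $S_{p,n}(t)=\langle u_p(t),v_n\rangle$ with unknown $u_p(t),v_n\in\mathbb R^r$. The vector $v_\star$ lies in the span of the donors' factors. Each $u_1(t)$ lies in the span of $\{u_0(s):s\in[0,1]\}$.
\end{assumption}

\begin{assumption}[Well-conditioned Spectrum]\label{a:spec}
The nonzero eigenvalues of the kernel $\avg[S_{0,n}(s)S_{0,n}(s')]$ on $L^2[0,1]$ are at least $\lambda\in(0,1]$.
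\end{assumption}

These are continuous-time versions of the factor, span and spectrum conditions of \citet{HS}. The integer $r\ge2$ is only an upper bound on the rank. Throughout, $k=r-1$, and $c,C$ denote positive constants that depend only on $(r,L,\delta,\lambda)$.

\subsection{Causal Estimand}

The target is the counterfactual curve $\theta=S_{1,\star}$ on $[0,1]$.

To discuss identification, we replace the list of donors by a probability distribution of donors, which we call a \emph{population}. Then $\avg$ is its expectation, and the span in Assumption~\ref{a:factor} is that of its support. Every population is required to satisfy Assumptions~\ref{a:cens}--\ref{a:spec} for some $L,\delta,\lambda$. Two populations, each with its treated unit, are \emph{equivalent} if they give the same joint law to the $K_0+K_1$ records of a random donor and the same law to a treated record. We call $\theta$ \emph{identified} in a class if equivalent members of the class have the same $\theta$. Note that the law of a treated record determines $S_{0,\star}$ by the product-limit formula.

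\subsection{Case 1: A Shared Censoring Law}

We begin with a benchmark that follows from the usual instrumental variable argument.

\begin{proposition}\label{prop:common}
Consider populations of any finite rank in which all donors share one censoring law in each period. In this class, $\theta$ is identified when $K_0\ge2$ and $K_1\ge1$.
\end{proposition}

See proof in Appendix~\ref{app:common}.

\subsection{Case 2: Unit-specific Censoring Laws}

\subsubsection{Identification}

\begin{theorem}[Exact Threshold]\label{thm:id}
Among populations of rank at most $r$, the curve $\theta$ is identified if and only if
\[
K_0\ge 2r-3\qquad\text{and}\qquad K_0+K_1\ge 2r-1 .
\]
If $K_0\ge2r-2$ and $K_1\ge2$, a population of rank at most $r$ has the same $\theta$ as every equivalent population of any finite rank.
\end{theorem}

See proof in Appendix~\ref{app:id}. We describe its two ingredients here, because they also define the estimator.

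\paragraph{A residual that ignores censoring.}
For a record $O=(T,\Delta)$ and a bounded Borel function $g$ on $[0,1]$, put
\begin{equation}\label{eq:res}
(\hA_O g)(t)=g(T\wedge t)-g(0)+\Delta\,\one\{T\le t\}\,g(T).
\end{equation}
If $g$ is the patient's own survival function, this has mean zero under every censoring law. Now let $G$ be a function of $j$ time variables, each assigned to a period. We apply \eqref{eq:res} in each variable, using $j$ distinct patients of one donor from the corresponding periods. We denote the result by $\hA G$, and its mean for donor $n$ by $\A_nG$.

\paragraph{Bridges.}
Let $F(s,t)$ be a bounded Borel function of pre-period times $s=(s_1,\dots,s_k)$ and one post-period time $t$. Call $F$ \emph{admissible} if it vanishes whenever two of its arguments are zero. Write $s^{i\to0}$ for $s$ with its $i$th entry set to zero, and define
\begin{equation}\label{eq:D}
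D_nF(s,t)=F(s,t)-\sum_i S_{0,n}(s_i)\,F(s^{i\to0},t)-S_{1,n}(t)\,F(s,0).
\end{equation}
A \emph{bridge} is an admissible $F$ with $F(\cdot,0)\not\equiv0$ and $D_nF=0$ for all units. A determinant of period factors is a bridge (Lemma~\ref{lem:bridge}). Every bridge satisfies $\A_nF=0$ for every donor, and this condition is linear in $F$. Once a bridge is known, the equation $D_\star F=0$ expresses $\theta$ in terms of $S_{0,\star}$.

\subsubsection{The Bridge Estimator}\label{sec:est}

\paragraph{Estimation Procedure.}
(1) \emph{Blocks.} Split each donor's patients into as many disjoint blocks of size $2r-1$ as possible. In \emph{Design I}, a block has $2r-2$ pre-period patients and one post-period patient. In \emph{Design II}, it has $2r-3$ and two. Let $B\ge1$ be the total number of blocks. In block $\ell$, use $k$ pre-period patients and one post-period patient to form the residual $\hA_\ell F$. Call the remaining $k$ records $O'_\ell$.

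\medskip\noindent
(2) \emph{Moments.} A \emph{box} is a product of sets of the form $(\text{interval})\times\{0\}$ or $(\text{interval})\times\{1\}$, one for each record. For $x\in[0,1]^{r}$ and a box $R$, let
\[
\widehat\Psi F(x,R)=\frac1B\sum_{\ell=1}^B(\hA_\ell F)(x)\,\one\{O'_\ell\in R\},
\qquad \|\widehat\Psi F\|=\sup_{x,R}|\widehat\Psi F(x,R)| .
\]

\noindent
(3) \emph{Fitting on a grid.} Let $T_0=\lceil\sqrt B\rceil$ and $\mathcal T=\{0,1/T_0,\dots,1\}$. Put $F_\beta(x)=\sum_q\beta_q\one\{x\ge q\}$, where $q$ runs over the points of $\mathcal T^{r}$ with at most one zero coordinate and the inequality is coordinatewise. Every $F_\beta$ is admissible. Compute
\begin{equation}\label{eq:lp}
(\widehat\beta,\widehat s)\in\arg\min\Big\{\|\widehat\Psi F_\beta\|+B^{-1/2}\|\beta\|_1\ :\ s\in\mathcal T^k,\ F_\beta(s,0)=1\Big\},
\end{equation}
and set $\widehat F=F_{\widehat\beta}$. The supremum in step (2) involves only finitely many distinct linear forms in $\beta$, so \eqref{eq:lp} is a linear program for each $s$.

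\medskip\noindent
(4) \emph{Extrapolation.} Let $\widehat S_{0,\star}$ be the treated unit's Kaplan--Meier curve. Report
\[
\widehat\theta(t)=\widehat F(\widehat s,t)-\sum_{i=1}^k\widehat S_{0,\star}(\widehat s_i)\,\widehat F(\widehat s^{\,i\to0},t),
\]
truncated to $[0,1]$. Steps (1)--(4) use $r$ and no other constant of the model.

\medskip\noindent
(5) \emph{Safeguard for Design II.} The post-period instrument is weak when the donors' post-period curves nearly coincide, but then a single curve is close to the target. Let $O_{\ell1},O_{\ell2}$ be the two post-period records in block $\ell$. Among $L$-Lipschitz functions $g:[0,1]\to[0,1]$ with $g(0)=1$, let $\widehat g$ minimize
\[
\widehat V(g)=\sup_t\Big|\frac1B\sum_{\ell}(\hA_{O_{\ell1}}g)(t)\,(\hA_{O_{\ell2}}g)(t)\Big| .
\]
Put $\widehat h=C_0\widehat V(\widehat g)^{1/2}$, where $C_0=C_0(r,L,\delta,\lambda)$ is the constant in Lemma~\ref{lem:stable}(a). Let $\widetilde\theta(t)$ be the point of $[\widehat g(t)-\widehat h,\widehat g(t)+\widehat h]$ closest to $\widehat\theta(t)$.

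\subsubsection{Finite Sample Guarantee and Optimality}

Let $\sigma^2$ be the maximum over $t$ of the variance of $S_{1,n}(t)$ across donors.

\begin{theorem}[Finite Sample Guarantee]\label{thm:upper}
Let Assumptions~\ref{a:cens}--\ref{a:spec} hold. In Design I,
\[
\E\|\widehat\theta-\theta\|_\infty\le C\big(B^{-1/2}+M^{-1/2}\big).
\]
In Design II,
\[
\E\|\widehat\theta-\theta\|_\infty\le C\big(\sigma^{-1}B^{-1/2}+M^{-1/2}\big),
\qquad
\E\|\widetilde\theta-\theta\|_\infty\le C\big(B^{-1/4}+M^{-1/2}\big).
\]
\end{theorem}

See proof in Appendix~\ref{app:upper}. Now take $K_0=K_1=K$, and let $\mathcal R(N,K,M)$ be the minimax value of $\E\|\widehat\theta-\theta\|_\infty$. The infimum is over all estimators, and the supremum is over all panels that satisfy Assumptions~\ref{a:cens}--\ref{a:spec}.

\begin{theorem}[Minimax Rate]\label{thm:minimax}
For each $r\ge3$ there are $\lambda_r>0$ and $N_r$ with the following property. If $L\ge4r$, $\delta\le4^{-r}$ and $\lambda\le\lambda_r$, then for all $N\ge N_r$ and all $K,M\ge1$,
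\[
\mathcal R(N,K,M)\asymp
\begin{cases}
1, & K\le 2r-4,\\
N^{-1/4}+M^{-1/2}, & K=2r-3,\\
(NK)^{-1/2}+M^{-1/2}, & K\ge 2r-2 .
\end{cases}
\]
The implied constants depend only on $(r,L,\delta,\lambda)$.
\end{theorem}

See proof in Appendix~\ref{app:minimax}. The restrictions on $L,\delta,\lambda$ and $N$ only ensure that the class contains the panels used in the lower bounds. At rank four, for example, four patients per period leave an error that no number of donors removes. Five give a donor error of order $N^{-1/4}$, and six give $N^{-1/2}$. The critical rate is a worst-case rate, attained when $\sigma\asymp N^{-1/4}$. For fixed $\sigma>0$, Theorem~\ref{thm:upper} gives $N^{-1/2}$ already at $K=2r-3$.

\section{Application to Cox, Aalen and Proportional Odds Panels}\label{sec:link}

\citet{HS} motivate Assumption~\ref{a:factor} by a Taylor approximation of the Cox model. Our construction can treat that model exactly. For a known $\gamma\in\mathbb R$, put
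\[
Z_{p,n}=1+\frac{S_{p,n}^\gamma-1}{\gamma},
\]
read as $1+\log S_{p,n}$ when $\gamma=0$. Replace \eqref{eq:res} by
\begin{equation}\label{eq:resg}
(\hA_O g)(t)=g(T\wedge t)-g(0)+\Delta\,\one\{T\le t\}\big(\gamma g(T)+(1-\gamma)g(0)\big).
\end{equation}

\begin{theorem}\label{thm:link}
Let Assumption~\ref{a:cens} hold, and let Assumptions~\ref{a:factor} and~\ref{a:spec} hold for $Z$ in place of $S$. Then the sufficiency statements of Theorem~\ref{thm:id} remain true. So does Theorem~\ref{thm:upper}, for the procedure run on the $Z$ scale with the residual \eqref{eq:resg}. The constants depend also on $\gamma$.
\end{theorem}

See proof in Appendix~\ref{app:link}. The Cox panel with cumulative hazards $a_n\Lambda_p(t)$ and the Aalen panel with cumulative hazards $\Lambda_p(t)+a_nt$ have rank two at $\gamma=0$. These include both simulation models of \citet{HS}. The proportional odds panel $1/S_{p,n}=1+a_n\Lambda_p$ has rank two at $\gamma=-1$. In each case, two pre-period patients and one post-period patient per donor give the rate $N^{-1/2}+M^{-1/2}$.

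\section{Conclusion}\label{sec:conc}

Synthetic control for survival curves does not need accurate curves for individual donors. It needs $2r-1$ patients per donor, whatever the donors' censoring laws. With $2r-2$ patients in each period, a pool of small donors achieves the same rate as a few large donors with the same total enrollment.

Several limitations remain. Our constants grow very quickly with $r$, and the linear programs have polynomial size only for fixed $r$. We have not evaluated the estimator numerically or derived its limiting distribution. We assume exact low rank on a known scale, and censoring that is non-informative within each unit. Relaxing the last two conditions while keeping donors small is a natural next step.

\appendix

\section{Proof of Proposition~\ref{prop:common}}\label{app:common}

Under a shared censoring law, a patient of a random donor has independent event and censoring times. The product-limit formula therefore determines $\avg S_{p,n}$, and with it $G_p(t)=\Pr(U\ge t)=\Pr(T\ge t)/\avg S_{p,n}(t)$. Let $T$ and $T'$ be the times of distinct patients of one donor, in periods $p$ and $0$. Then
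\[
\Gamma_p(t,s):=\avg[S_{p,n}(t)S_{0,n}(s)]=\frac{\Pr(T\ge t,\ T'\ge s)}{G_p(t)G_0(s)}
\]
is determined by the observed law.

Fix $t$. By Assumption~\ref{a:factor}, some finitely supported signed measure $\pi$ solves $\Gamma_1(t,\cdot)=\int\Gamma_0(s,\cdot)\,\pi(ds)$. For any such $\pi$, the difference $S_{1,n}(t)-\int S_{0,n}\,d\pi$ is a linear combination of values of $S_{0,n}$, and it is orthogonal to all those values under $\avg$. It thus vanishes for almost every donor, and hence for $\star$. So $\theta(t)=\int S_{0,\star}\,d\pi$. \qed

\section{Helper Lemmas}

The lemmas in this section hold for finite panels and for populations, under Assumptions~\ref{a:cens}--\ref{a:spec}. We write $|\cdot|$ for the Euclidean norm. A function is \emph{grounded} if it vanishes whenever one of its arguments is zero.

\subsection{Normal Form}

\begin{lemma}\label{lem:normal}
For some $d\le k$, the factors can be chosen in $\mathbb R^{1+d}$ as $v_n=(1,\xi_n)$ and $u_p=(\avg S_{p,n},W_p)$ so that the following hold.
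\begin{enumerate}
\item[(i)] $\avg v_nv_n^\top=I$, and $|v_n|\le C$ for the donors and for $\star$.
\item[(ii)] $u_p(0)=(1,0,\dots,0)$, and each coordinate of $u_p$ is bounded by $1$ and $L$-Lipschitz.
\item[(iii)] Put $\Theta_p(x)=\det[W_0(x_1),\dots,W_0(x_{d-1}),W_p(x_d)]$, with $\Theta_p=1$ if $d=0$. Then $\|\Theta_0\|_\infty\ge\lambda^{r/2}$ and $\|\Theta_1\|_\infty\ge\lambda^{r/2}\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d+1$ be the dimension of the span of the donors' pre-period curves. All these curves equal $1$ at time $0$, so the centered curves span a space of dimension $d$. Centering subtracts a rank-one kernel from the kernel in Assumption~\ref{a:spec}. By interlacing, the $d$ nonzero eigenvalues of the covariance kernel are at least $\lambda$.

The principal component expansion gives $S_{0,n}=\avg S_{0,n}+\langle W_0,\xi_n\rangle$. The scores $\xi_n$ have mean zero and identity covariance. The coordinates of $W_0$ are orthogonal in $L^2$, with squared norms at least $\lambda$. The curve $S_{0,\star}$ lies in the donors' span and equals $1$ at $0$, so it has the same form. For every unit, $\lambda|\xi_n|^2\le\|\langle W_0,\xi_n\rangle\|_{L^2}^2\le1$.

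By Assumption~\ref{a:factor}, $S_{1,n}(t)$ is a linear functional of $S_{0,n}$ that is the same for all units. Applying it to the expansion defines $W_1(t)$. Part (ii) follows from $u_p=\avg[v_nS_{p,n}]$, because survival functions with hazard at most $L$ are $L$-Lipschitz.

For (iii), note that $\sigma=\sup_t|W_1(t)|$, and assume $d\ge1$. Expanding the determinants and using orthogonality gives
\begin{align*}
\int\Theta_0^2&=d!\prod_j\|W_{0,j}\|_{L^2}^2\ge\lambda^d,\\
\int\Theta_1(s,t)^2\,ds&=(d-1)!\sum_jW_{1,j}(t)^2\prod_{i\ne j}\|W_{0,i}\|_{L^2}^2\ge\lambda^{d-1}|W_1(t)|^2 .\qedhere
\end{align*}
\end{proof}

We use these factors in all proofs of positive results.

\subsection{The Residual Operator}

Let $\A_{p,n}g=\E\,\hA_Og$ for a record from unit $n$ and period $p$. By independence and Fubini's theorem, $\A_n$ acts on a function of several variables by applying the appropriate $\A_{p,n}$ in each variable, in any order. Let $\|g\|_{BV}$ be the sum of the sup norm and the total variation of $g$.

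\begin{lemma}\label{lem:op}
\begin{enumerate}
\item[(i)] $\A_{p,n}S_{p,n}=0$.
\item[(ii)] There is a measure $\mu_{p,n}$ of total mass at most $2$ such that, whenever $g(0)=0$,
\[
\A_{p,n}g(t)=y_{p,n}(t)g(t)+\int_{[0,t)}g\,d\mu_{p,n}.
\]
\item[(iii)] $\|\hA_Og\|_\infty\le3\|g\|_\infty$. Suppose $j\le 2r$ and $\|g_i\|_{BV}\le C$. Then, as a function of the records, $\prod_{i\le j}(\hA_{O_i}g_i)(t_i)$ is an integral of indicators of boxes against a signed measure of total variation at most a constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $S=S_{p,n}$, condition on $U$, and put $b=U\wedge t$. The conditional mean of $(\hA_OS)(t)$ is $S(b)^2-2\int_0^bS\,dS-1=0$.

(ii) Take $\mu_{p,n}(ds)=\Pr(T\in ds)+\Pr(T\in ds,\Delta=1)$, and use $\Pr(\tau=t)=0$.

(iii) The first claim is clear. For fixed $t$ and $\Delta$, the map $T\mapsto(\hA_Og)(t)$ has $BV$ norm at most a constant times $\|g\|_{BV}$. Write it as a difference of two bounded nonnegative monotone functions. Each of these is the integral of the indicators of its level sets, which are intervals. Multiply these representations over $i$.
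\end{proof}

Let $F$ be admissible. Each term subtracted in \eqref{eq:D} is the unit's survival function in one variable times a function of the other variables. Lemma~\ref{lem:op}(i) therefore gives
\begin{equation}\label{eq:AD}
\A_nF=\A_nD_nF .
\end{equation}
Moreover, $D_nF$ is grounded. Indeed, if one argument is zero, the corresponding subtracted term cancels $F(s,t)$, and every other term evaluates $F$ at a point with two zeros. These definitions and facts apply equally when $F$ has fewer than $k$ pre-period arguments.

\subsection{Existence of a Bridge}

\begin{lemma}\label{lem:bridge}
The function
\[
F^\circ(s,t)=\det[u_0(s_1),\dots,u_0(s_d),u_1(t)]\prod_{i=d+1}^k s_i
\]
is a bridge, and $\|F^\circ(\cdot,0)\|_\infty\ge\lambda^{r/2}$.
\end{lemma}

\begin{proof}
If two arguments are zero, then either the product vanishes or two columns coincide. So $F^\circ$ is admissible. Since $v_n=(1,\xi_n)$, adding multiples of the other rows to the first row turns that row into $(S_{0,n}(s_1),\dots,S_{0,n}(s_d),S_{1,n}(t))$. Expand along it. Because $u_p(0)=(1,0,\dots,0)$, the cofactor of each entry equals the original determinant with the corresponding time set to zero. The terms of \eqref{eq:D} with $i>d$ vanish, so $D_nF^\circ=0$. Finally, $F^\circ(s,0)=\pm\Theta_0(s_1,\dots,s_d)\prod_{i>d}s_i$, and Lemma~\ref{lem:normal}(iii) applies.
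\end{proof}

\subsection{A Weighted Norm}

In a suitable norm, $\A_n$ is close, on average over donors, to multiplication by the at-risk probability.

\begin{lemma}\label{lem:weight}
Fix $\eta>0$ and periods $p_1,\dots,p_j$ with $j\le r$, and put $y_n(x)=\prod_iy_{p_i,n}(x_i)$. There are a weight $w:[0,1]^j\to[1,C_{r,\eta}]$ and numbers $e_n(x)\in[0,3^r]$ with $\avg e_n(x)\le\eta$ such that, for every bounded grounded Borel function $G$ and every $x$,
\[
|\A_nG(x)-y_n(x)G(x)|\le e_n(x)\,w(x)\,\|G/w\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $\bar\mu=\avg(\mu_{0,n}+\mu_{1,n})$ and $m(t)=\bar\mu([0,t))\le4$. With $\kappa=r3^r/\eta$, set
\[
w(x)=\exp\Big(\kappa\sum_im(x_i)\Big),\qquad
\epsilon_{p,n}(t)=\int_{[0,t)}e^{\kappa(m(s)-m(t))}\mu_{p,n}(ds)\le2 .
\]
Since $m$ is the left-continuous distribution function of $\bar\mu$, we have $\bar\mu\{s<t:m(s)>z\}\le m(t)-z$ for $0\le z\le m(t)$. Hence
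\[
\avg\epsilon_{p,n}(t)\le e^{-\kappa m(t)}\int_0^{m(t)}e^{\kappa z}dz\le1/\kappa .
\]
By Lemma~\ref{lem:op}(ii), $\A_nG(x)$ is the integral of $G$ against a product measure. Its $i$th factor is a point mass of size $y_{p_i,n}(x_i)$ at $x_i$ plus the restriction of $\mu_{p_i,n}$ to $[0,x_i)$. The product of the point masses contributes $y_n(x)G(x)$. In the other terms, bound $|G|$ by $w\|G/w\|_\infty$. This gives the inequality with
\[
e_n(x)=\prod_i\big(y_{p_i,n}(x_i)+\epsilon_{p_i,n}(x_i)\big)-y_n(x)\le3^{j-1}\sum_i\epsilon_{p_i,n}(x_i),
\]
and the bounds on $e_n(x)$ follow.
\end{proof}

\subsection{Stability of the Moment Equations}

Let $P_n$ be the law of the instrument records $O'$ in a block of donor $n$. Define
\[
\Psi F(x,R)=\avg\big[\A_nF(x)\,P_n(R)\big].
\]
All donors supply the same number of blocks, so $\Psi F=\E\,\widehat\Psi F$ for fixed $F$.

\begin{lemma}[Stability]\label{lem:stable}
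Let $F$ be admissible.
\begin{enumerate}
\item[(a)] $\|D_\star F\|_\infty\le C_0\sup_x\big(\avg[\A_nF(x)^2]\big)^{1/2}$. Here $F$ may have any number of pre-period arguments from $0$ to $k$.
\item[(b)] In Design I, $\|D_\star F\|_\infty\le C\|\Psi F\|$.
\item[(c)] In Design II, $\sigma\|D_\star F\|_\infty\le C\|\Psi F\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Choosing the point.}
By \eqref{eq:D} and Lemma~\ref{lem:normal}, there is a bounded vector function $H$ with $D_nF=\langle v_n,H\rangle$ for all units. It equals $\avg[v_nD_nF]$, so it is grounded. We may assume $H\not\equiv0$. Take $w$ and $e_n$ from Lemma~\ref{lem:weight}, with $\eta$ to be fixed below. Choose $x$ with $|H(x)|/w(x)\ge\frac12\sup|H|/w$. Put $a=H(x)/|H(x)|$ and $f_n=\langle a,v_n\rangle$, so that $\avg f_n^2=1$ and $|f_n|\le C$. By \eqref{eq:AD} and Lemma~\ref{lem:weight},
\[
\A_nF(x)=|H(x)|\big(y_n(x)f_n+\rho_n\big),\qquad|\rho_n|\le2|v_n|e_n(x).
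\]
Consider any multipliers of the form
\begin{equation}\label{eq:omega}
\omega_n=y_n'+\rho_n',\qquad \delta^r\le y_n'\le1,\qquad|\rho_n'|\le2\cdot3^r,\qquad\avg|\rho'_n|\le2\eta .
\end{equation}
Then $\avg[\A_nF(x)f_n\omega_n]\ge|H(x)|(\delta^{2r}-C\eta)$, where $C$ does not depend on $\eta$. Fix $\eta$ so that $C\eta=\delta^{2r}/2$. Since $\|D_\star F\|_\infty\le|v_\star|\sup|H|\le2|v_\star|C_{r,\eta}|H(x)|$, we obtain
\begin{equation}\label{eq:key}
\|D_\star F\|_\infty\le C\,\avg\big[\A_nF(x)\,f_n\,\omega_n\big].
\end{equation}
Taking $\omega_n=1$ and applying Cauchy--Schwarz proves (a).

\emph{Choosing the instrument.}
Let $p=0$ in Design I and $p=1$ in Design II. If $d=0$, then $f_n$ is a constant, (b) follows from \eqref{eq:key} with $\omega_n=1$, and (c) is trivial because $\sigma=0$. Otherwise define
\[
\Xi(x'_1,\dots,x'_d)=\det[a,u_0(x'_1),\dots,u_0(x'_{d-1}),u_p(x'_d)] ,
\]
with the last variable assigned to period $p$ and the others to period $0$. The row operation of Lemma~\ref{lem:bridge} turns the first row into $(f_n,S_{0,n}(x'_1),\dots,S_{p,n}(x'_d))$. Expand along this row. The first term is $f_n\Theta_p$, and $\A_n$ annihilates the others by Lemma~\ref{lem:op}(i). Thus
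\[
\A_n\Xi=f_n\,\A_n\Theta_p .
\]
We may assume $\Theta_p\not\equiv0$, since otherwise $p=1$ and $\sigma=0$. The function $\Theta_p$ is grounded. Apply Lemma~\ref{lem:weight} to its $d$ variables with the same $\eta$, and call the resulting weight $w'$. Choose $x'$ with $|\Theta_p(x')|/w'(x')\ge\frac12\|\Theta_p/w'\|_\infty$. Then $\omega_n=\A_n\Theta_p(x')/\Theta_p(x')$ satisfies \eqref{eq:omega}, and $|\Theta_p(x')|\ge c\|\Theta_p\|_\infty$. So \eqref{eq:key} gives
\[
\|\Theta_p\|_\infty\|D_\star F\|_\infty\le C\,\big|\avg[\A_nF(x)\,\A_n\Xi(x')]\big| .
\]

\emph{Passing to boxes.}
Since $d\le k$, the statistic $\hA\Xi(x')$ can be computed from the instrument records of a block. Expand the determinant and apply Lemmas~\ref{lem:normal}(ii) and~\ref{lem:op}(iii). Each unused record contributes the factor $1$, which is a sum of two box indicators. We get $\hA\Xi(x')=\int\one\{O'\in R\}\,\nu(dR)$ for a signed measure $\nu$ of total variation at most $C$ that does not depend on $n$. The last average therefore equals $\int\Psi F(x,R)\,\nu(dR)$, which is at most $C\|\Psi F\|$ in absolute value. Lemma~\ref{lem:normal}(iii) now gives (b) and (c).
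\end{proof}

\section{Proof of Theorem~\ref{thm:id}}\label{app:id}

\subsection{Sufficiency}

Take two equivalent populations, and let $F^\circ$ be the bridge of the first. It is enough to show that $D_\star F^\circ=0$ in the second. The two populations share $S_{0,\star}$, so \eqref{eq:D} at any $s$ with $F^\circ(s,0)\ne0$ then shows that their targets agree.

In the first population, $\A_nF^\circ=0$ by \eqref{eq:AD}. If $K_0\ge2r-2$, the Design I moment $\Psi F^\circ$ is determined by the observed law, so it vanishes in both populations. Lemma~\ref{lem:stable}(b), applied to the second, gives the claim.

The remaining case is $K_0=2r-3$ and $K_1\ge2$. If $\sigma>0$ in one of the populations, call that one the second and use Lemma~\ref{lem:stable}(c) in the same way. If $\sigma=0$ in both, then in each population all donors have post-period curve $\theta$. A post-period patient of a random donor then has independent event and censoring times, and the product-limit formula determines $\theta$.

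Finally, suppose $K_0\ge2r-2$ and $K_1\ge2$. Two disjoint sets of $r$ patients show that $\avg[\A_nF^\circ(x)^2]$ is determined by the observed law. It therefore vanishes in the second population, whatever its rank $r'\ge r$. Apply Lemma~\ref{lem:stable}(a) with $r'$ in place of $r$.

\subsection{Necessity}\label{app:hard}

\paragraph{A family of units.}
We construct linearly independent survival curves whose observation laws lie on a line. For $\alpha\in[1/2,3/4]$, put $z=1/(4\alpha)$. Divide $[0,1]$ into $k$ equal rounds, indexed by $j=0,\dots,k-1$. In the first half of round $j$, let $\Pr(U>t)$ fall linearly from $\alpha^j$ to $\alpha^{j+1}$ while the survival function $S_\alpha$ stays constant. In the second half, let $S_\alpha$ fall linearly from $z^j$ to $z^{j+1}$ while $\Pr(U>t)$ stays constant. The hazard is at most $4k$, and
\[
S_\alpha(t)=\sum_{j=0}^kz^j\phi_j(t),\qquad\phi_j(i/k)=\one\{i=j\},
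\]
where the functions $\phi_j$ do not depend on $\alpha$.

A patient enters round $j$ with probability $(\alpha z)^j=4^{-j}$. The law $P_\alpha$ of a record therefore has uniformly spread censoring mass $4^{-j}(1-\alpha)$ in the first half of that round, and uniformly spread event mass $4^{-j}(\alpha-1/4)$ in the second half. The remaining mass $4^{-k}$ is at $T=1$. Thus $P_\alpha$ is \emph{affine} in $\alpha$, and $dP_\alpha/dP_{1/2}\in[1/2,2]$. In particular, the mean of any statistic of finitely many records is a polynomial in $\alpha$, so $S_\alpha(1/k)=1/(4\alpha)$ has no unbiased estimator.

For $|b|\le1/4$, a donor of \emph{type} $(\alpha,b)$ has pre-period law $P_\alpha$, post-period curve $1-(1/2+b)t$, and no post-period censoring before the horizon. Its post-period law $Q_b$ satisfies $dQ_b/dQ_0=1+b(4\Delta-2)$.

Take $r$ types with distinct values of $\alpha$. Let $J$ be the polynomial of degree at most $k$ that interpolates their points $(z,b)$. Give the treated unit a parameter $\alpha_\star$, with $z_\star=1/(4\alpha_\star)$, and the target
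\begin{equation}\label{eq:target}
\theta(t)=1-\big(1/2+J(z_\star)\big)t .
\end{equation}
All curves are linear in $v=(1,z,\dots,z^k)$. The donors' factors span $\mathbb R^r$ by the Vandermonde determinant, and so do the vectors $u_0(i/k)$. Hence, provided $|J(z_\star)|\le1/4$, Assumptions~\ref{a:cens} and~\ref{a:factor} hold with $L=4r$ and $\delta=4^{-r}$. Assumption~\ref{a:spec} holds with a $\lambda>0$ that depends only on the donors' values of $\alpha$ and on a lower bound for the shares of the types.

We use the nodes $\alpha_j=1/2+j/(8r)$ for $0\le j\le2r-1$, with $z_j=1/(4\alpha_j)$, and we take $\alpha_\star=\alpha_0$. For $m\le2r-1$ and every polynomial $f$ of degree less than $m$,
\begin{equation}\label{eq:diff}
\sum_{j\text{ even}}\binom mjf(\alpha_j)=\sum_{j\text{ odd}}\binom mjf(\alpha_j).
\end{equation}
In both pairs below, $J$ is proportional to a parameter $\varepsilon>0$. The constraints $|b|\le1/4$ and $|J(z_0)|\le1/4$ thus hold once $\varepsilon$ is below a constant that depends on $r$.

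\paragraph{Pair A.}
Let $m=2r-3$. Both populations give probability $1/2$ to the type $(\alpha_{2r-1},\varepsilon)$. The first gives probability $2^{-m}\binom mj$ to $(\alpha_j,0)$ for even $j\le m$, and the second does so for odd $j\le m$. Each population has $r$ types. If $K_0\le2r-4$, then $P_\alpha^{\otimes K_0}$ has degree less than $m$ in $\alpha$. By \eqref{eq:diff}, the populations are then equivalent for every $K_1$.

In the first population, $J(z_0)=0$. In the second, $J$ is a nonzero polynomial of degree at most $r-1$ with $r-1$ zeros at odd nodes, so $J(z_0)\ne0$. The targets differ.

\paragraph{Pair B.}
Let $m=2r-1$. The first population gives probability $2^{1-m}\binom mj$ to $(\alpha_j,\varepsilon\alpha_j)$ for even $j\le m$, and the second does so for odd $j\le m$. Each has $r$ types. The law $P_\alpha^{\otimes K_0}\otimes Q_{\varepsilon\alpha}^{\otimes K_1}$ has degree at most $K_0+K_1$ in $\alpha$. So the populations are equivalent if $K_0+K_1\le2r-2$.

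In the first population, $4z_0J(z_0)=\varepsilon$. In the second, $4zJ(z)-\varepsilon$ is a nonzero polynomial of degree at most $r$ with $r$ zeros at odd nodes, so it does not vanish at $z_0$. The targets are therefore at sup-norm distance $c_r\varepsilon$, with $c_r>0$.

The two pairs cover every $(K_0,K_1)$ that violates the condition of the theorem. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The estimators take values in $[0,1]$, so we may assume that $B$ exceeds a constant.

\paragraph{Sampling error.}
Let $O_\ell$ denote all the records in block $\ell$, and put
\[
\zeta=\sqrt B\,\sup_{\text{boxes }R}\Big|\frac1B\sum_\ell\big(\one\{O_\ell\in R\}-\Pr(O_\ell\in R)\big)\Big| .
\]
The VC dimension of the boxes is bounded in terms of $r$. A class of VC dimension $v$ has Rademacher average at most an absolute constant times $\sqrt{v/B}$ on any $B$ points \citep[Section~8.3]{Ver}. The blocks are independent, so symmetrization gives $\E\zeta\le C$. The bounded differences inequality then gives $\E\zeta^2\le C$. Applying Lemma~\ref{lem:op}(iii) to each basis function $\one\{x\ge q\}$ yields
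\begin{equation}\label{eq:noise}
\|\widehat\Psi F_\beta-\Psi F_\beta\|\le C\zeta B^{-1/2}\|\beta\|_1\qquad\text{for all }\beta .
\end{equation}

For the treated unit, \citet{BLM} prove that, with an absolute constant $C'$,
\[
\Pr\Big(\sqrt M\sup_t\Pr(U>t)\,|\widehat S_{0,\star}(t)-S_{0,\star}(t)|>x\Big)\le2.5\,e^{-2x^2+C'x}\qquad(x>0).
\]
We have $\Pr(U>t)\ge\delta$ for $t<1$, and both curves are almost surely continuous at $1$. Hence $\E\|\widehat S_{0,\star}-S_{0,\star}\|_\infty\le CM^{-1/2}$.

\paragraph{A feasible point.}
The bridge $F^\circ$ is a sum of at most $r!$ products of bounded Lipschitz functions of one variable. For large $B$ there is therefore $s^\dagger\in\mathcal T^k$ with $|F^\circ(s^\dagger,0)|\ge\lambda^{r/2}/2$. Rescale $F^\circ$ so that $F^\circ(s^\dagger,0)=1$. Let $F^\dagger(x)$ be the value of $F^\circ$ at $x$ rounded down to the grid.

The coefficients of $F^\dagger$ in the basis $\one\{x\ge q\}$, $q\in\mathcal T^r$, are mixed differences of $F^\circ$ in the nonzero coordinates of $q$. Those with two zero coordinates vanish, because $F^\circ$ is admissible. So $F^\dagger=F_{\beta^\dagger}$, and $(\beta^\dagger,s^\dagger)$ is feasible in \eqref{eq:lp}. The product structure gives $\|\beta^\dagger\|_1\le C$. Since $\Psi F^\circ=0$,
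\[
\|\Psi F^\dagger\|\le3^r\|F^\dagger-F^\circ\|_\infty\le CB^{-1/2}.
\]
By \eqref{eq:noise}, the minimum in \eqref{eq:lp} is at most $C(1+\zeta)B^{-1/2}$. Using \eqref{eq:noise} once more, we find
\begin{equation}\label{eq:basic}
\|\widehat F\|_\infty\le\|\widehat\beta\|_1\le C(1+\zeta),\qquad\|\Psi\widehat F\|\le C(1+\zeta)^2B^{-1/2}.
\end{equation}

\paragraph{Decomposition.}
Truncation can only reduce the error. Before truncation, $\widehat F(\widehat s,0)=1$ and \eqref{eq:D} give
\[
\widehat\theta(t)-\theta(t)=D_\star\widehat F(\widehat s,t)-\sum_i\big(\widehat S_{0,\star}-S_{0,\star}\big)(\widehat s_i)\,\widehat F(\widehat s^{\,i\to0},t).
\]
Lemma~\ref{lem:stable} holds for every admissible function, and so for $\widehat F$. With \eqref{eq:basic}, it bounds the expected sup norm of the first term by $CB^{-1/2}$ in Design I and by $C\sigma^{-1}B^{-1/2}$ in Design II. The treated sample is independent of $\zeta$, so \eqref{eq:basic} bounds the expected sup norm of the second term by $CM^{-1/2}$. This proves both claims about $\widehat\theta$.

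\paragraph{The safeguard.}
A minimizer $\widehat g$ exists because $\widehat V$ is continuous on a compact class. Put $V(g)=\sup_t\avg[\A_{1,n}g(t)^2]$ and $\psi=\zeta^{1/2}B^{-1/4}$, so that $\E\psi\le CB^{-1/4}$. By Lemma~\ref{lem:op}(iii), $|\widehat V(g)-V(g)|\le C\psi^2$ for all candidates $g$. Lemma~\ref{lem:stable}(a), with no pre-period arguments, gives
\[
\|\widehat g-\theta\|_\infty\le C_0V(\widehat g)^{1/2}\le\widehat h+C\psi .
\]
So $\theta(t)$ is within $C\psi$ of the interval in step (5). Projection onto an interval is a contraction, and hence
\begin{equation}\label{eq:s1}
\|\widetilde\theta-\theta\|_\infty\le\|\widehat\theta-\theta\|_\infty+C\psi .
\end{equation}
The candidate $\bar g=\avg S_{1,n}$ satisfies $\|\bar g-S_{1,n}\|_\infty\le|\xi_n|\sigma$. By Lemma~\ref{lem:op}(i) and (iii), $V(\bar g)\le C\sigma^2$. Thus $\widehat h\le C_0\widehat V(\bar g)^{1/2}\le C(\sigma+\psi)$, and
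\begin{equation}\label{eq:s2}
\|\widetilde\theta-\theta\|_\infty\le2\widehat h+C\psi\le C(\sigma+\psi).
\end{equation}
Take expectations in \eqref{eq:s1} if $\sigma\ge B^{-1/4}$, and in \eqref{eq:s2} otherwise. \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\paragraph{Upper bounds.}
The bound $1$ is trivial. For $K=2r-3\ge3$, use Design II with $B=N$. For $K\ge2r-2$, use Design I with $B=N\lfloor K/(2r-2)\rfloor\ge NK/(4r)$. Apply Theorem~\ref{thm:upper} in both cases.

\paragraph{Reduction to testing.}
Take one of the pairs in Appendix~\ref{app:hard}, with targets at distance $h$, and draw the $N$ donor types independently from either population. If $N\ge N_r$, then with probability at least $7/8$ every type has at least half its expected share. On this event the panel belongs to the class, provided $\lambda_r$ is small enough.

Suppose the two resulting laws of the data are within total variation distance $1/4$. Then any estimator has error at least $h/2$ with probability at least $3/8$ under one of them. So it has such an error with probability at least $1/4$ on some panel in the class, and $\mathcal R\ge h/8$.

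\paragraph{Below the threshold.}
If $K\le2r-4$, Pair A with a fixed $\varepsilon$ gives identical laws. Hence $\mathcal R\ge c$.

\paragraph{At the threshold.}
Let $K=2r-3$ and take Pair B. Relative to $P_{1/2}^{\otimes K}\otimes Q_0^{\otimes K}$, the records of a donor of type $(\alpha,\varepsilon\alpha)$ have density
\[
\prod_{i=1}^K\frac{dP_\alpha}{dP_{1/2}}(O_{0,i})\ \prod_{i=1}^K\big(1+\varepsilon\alpha(4\Delta_{1,i}-2)\big)\ \ge\ 4^{-K}.
\]
Expand this in powers of $\varepsilon$. The terms of order $0$ and $1$ are polynomials in $\alpha$ of degree at most $K+1=2r-2$. By \eqref{eq:diff}, they have the same average in the two populations. The two mixture densities thus differ by at most $C\varepsilon^2$, and their $\chi^2$ divergence is at most $C\varepsilon^4$.

The Kullback--Leibler divergence for $N$ donors is then at most $CN\varepsilon^4$, and the treated records have the same law in both cases. Take $\varepsilon=cN^{-1/4}$ with $c$ small. Pinsker's inequality and the reduction above give $\mathcal R\ge cN^{-1/4}$.

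\paragraph{Parametric terms.}
Take a fixed panel with types $(\alpha_j,z_j/8+b)$, $0\le j\le k$, in nearly equal numbers, where $0\le b\le1/8$. Then $J(z)=z/8+b$ in \eqref{eq:target}. Changing $b$ from $0$ to $c(NK)^{-1/2}$ moves the target by that amount. It affects only the $NK$ post-period records, each by a divergence of at most $Cb^2$. Similarly, changing $\alpha_\star$ by $cM^{-1/2}$ moves the target by order $M^{-1/2}$ and affects only the $M$ treated records. In both cases the total divergence is at most $Cc^2$. For small $c$, the two-point argument gives $\mathcal R\ge c'\max\{(NK)^{-1/2},M^{-1/2}\}$ for every $K$. Together with the previous two bounds, this proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:link}}\label{app:link}

All survival curves take values in $[e^{-L},1]$, where the map $S\mapsto Z$ is bi-Lipschitz. So the curves $Z_{p,n}$ equal $1$ at time $0$, and they are bounded and Lipschitz with constants that depend on $(\gamma,L)$. On the $Z$ scale, the procedure truncates $\widehat S_{0,\star}$ to $[e^{-L},1]$ before transforming it. It uses the transformed range and Lipschitz constant in steps (4) and (5), and it inverts the transformation at the end.

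We check Lemma~\ref{lem:op} for the residual \eqref{eq:resg}. For (i), condition on $U$ and put $b=U\wedge t$. Since $dZ=S^{\gamma-1}dS$ and $\gamma Z+1-\gamma=S^\gamma$, the conditional mean of $(\hA_OZ)(t)$ is
\[
\int_0^bS\,dZ-\int_0^bS^\gamma\,dS=0 .
\]
Part (ii) holds with the signed measure $\mu_{p,n}(ds)=\Pr(T\in ds)+\gamma\Pr(T\in ds,\Delta=1)$, whose total variation is at most $1+|\gamma|$. Part (iii) holds with constants that depend on $\gamma$, by the same proof.

In Lemma~\ref{lem:weight}, define $\bar\mu$ and $\epsilon_{p,n}$ from $|\mu_{p,n}|$, and replace the bounds $2$ and $3$ by $1+|\gamma|$ and $2+|\gamma|$. The proofs of Lemmas~\ref{lem:normal}, \ref{lem:bridge} and~\ref{lem:stable}, of sufficiency in Theorem~\ref{thm:id}, and of Theorem~\ref{thm:upper} use the curves and the residual only through Assumptions~\ref{a:cens}--\ref{a:spec} and the properties just verified. They therefore apply with $Z$ in place of $S$. \qed

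\end{document}
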